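\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\dW}{\boldsymbol{d}_2}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title[A short proof for block-structured ecological systems]{A short proof of the truncated Gaussian law for weakly interacting block-structured ecological systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The division of an ecosystem into communities can be modelled by a Lotka--Volterra system whose random interactions have blockwise constant variances and correlations. A theorem of Clenet and Gueddari states that, for weak interactions, the equilibrium abundances are asymptotically distributed as a mixture of truncated Gaussians. Their argument rests on an approximate message passing (AMP) theorem with a long combinatorial proof. We give a short proof that uses no AMP theorem. It is based on a cavity iteration in which a species is averaged out instead of being deleted. This iteration is a contraction in $L^2$, and one inequality for commuting projections controls both its empirical distribution and its Onsager term. We assume a fixed number of blocks, independent centred pairs of reciprocal interactions with positive variances below $1/(4n)$ for $n$ species, and bounded normalized moments of some order $p>4$. The growth rates are independent of the interactions and converge blockwise in the quadratic Wasserstein distance. These assumptions include those of the original theorem.
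\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivations}

The interactions in a large ecosystem can seldom be measured one by one, and since May \cite{May} they have often been modelled by a random matrix. For Lotka--Volterra (LV) dynamics, one then asks which species survive and how their abundances are distributed. Bunin \cite{Bunin} used the cavity method of statistical physics to predict a truncated Gaussian law. When the species belong to several communities, it is natural to let the statistics of the matrix vary from block to block \cite{CMN}.

Rigorous results have come from approximate message passing (AMP). Akjouj \textit{et al.} \cite{AHMN} showed, for symmetric interactions, that a suitable AMP algorithm produces an approximate equilibrium, and that a perturbation bound transfers its law to the true equilibrium. Hachem \cite{Hachem} treated symmetric variance profiles, and Gueddari \textit{et al.} \cite{GHN1} treated Gaussian elliptic matrices. Clenet and Gueddari \cite[Theorem~1]{CG} then obtained a mixture of truncated Gaussians for block variance and correlation profiles.

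The argument outlined in \cite{CG} is the only one we know for that theorem. Its main input is the AMP theorem of \cite{GHN2}. That theorem is proved first for polynomial activation functions, by extending the tree expansions of Bayati \textit{et al.} \cite{BLM}, and then for general activation functions by approximation. One must also rescale the matrix and show that consecutive AMP iterates become close, following \cite[Section~5]{Hachem}.

We replace these steps by three lemmas about one iteration. The closest earlier construction is the cavity iteration of Chen and Tang \cite{CT}, for symmetric Gaussian matrices and smooth activation functions. It deletes one more row and column at each step, and its comparison with AMP requires an analysis of self-avoiding paths. Bao \textit{et al.} \cite{BHX} developed another leave-one-out method, for Gaussian variance profiles, based on repeated integration by parts. Our change is to take a \emph{conditional expectation} over a row and column instead of deleting them. Conditional expectations of this kind are commuting orthogonal projections, and this makes the error estimates immediate.

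Several other ingredients are borrowed. The passage from an approximate equilibrium to the true one is the strategy of \cite{AHMN}. Starting an iteration at its limiting variance is an idea of Bolthausen \cite{Bolthausen}. The inequalities for projections that we use are the Efron--Stein inequality \cite{ES} and the standard divergence bound of discrete Malliavin calculus (see \cite{DH}); we include their one-line proofs. The use of Brouwer's theorem for the fixed-point equations follows \cite{CG}.

\subsection{Model and assumptions}

Given growth rates $r\in\R^n$ and an interaction matrix $\Sigma\in\R^{n\times n}$, the abundances evolve according to
\[
\dot u=u\odot\big(r-(I_n-\Sigma)u\big),
\]
where $\odot$ is the entrywise product. By an \emph{equilibrium} we mean a stationary state that no absent species can invade:
\begin{equation}\label{eq:lcp}
u^\star\ge 0,\qquad r-(I_n-\Sigma)u^\star\le 0,\qquad u^\star\odot\big(r-(I_n-\Sigma)u^\star\big)=0 .
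\end{equation}
If \eqref{eq:lcp} does not have exactly one solution, we set $u^\star=0$. We write $\mu_n^{x}$ for the empirical measure of the coordinates of $x\in\R^n$, and $\dW$ for the quadratic Wasserstein distance. We seek the limit of $\mu_n^{u^\star}$ as $n\to\infty$.

\subsection{Outline of the article}

Section~\ref{sec:main} states the theorem and describes the iteration. Section~\ref{sec:app} gives two consequences, and Section~\ref{sec:disc} discusses the scope of the method. The complete proof of the theorem is in Appendix~\ref{app:proof}, and the consequences are proved in Appendix~\ref{app:cor}.

\section{Main result}\label{sec:main}

\subsection{Model setup}\label{sec:setup}

Fix $K\ge1$, a $K\times K$ matrix $S=(s_{k\ell}^2)$ with all $s_{k\ell}>0$, and a symmetric matrix $R=(\rho_{k\ell})$ with entries in $[-1,1]$. Partition $[n]=\{1,\dots,n\}$ into blocks $B_1,\dots,B_K$ of sizes $n_k$, with $n_k/n\to\alpha_k>0$. Let $k(i)$ be the block of species $i$, and let $\mu_{n,k}^x$ be the empirical measure of $(x_i)_{i\in B_k}$. Set
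\[
\Sigma_{ij}=\sqrt{v_{ij}}\,X_{ij},\qquad v_{ij}=\frac{s^2_{k(i)k(j)}}{n},\qquad s=\max_{k,\ell}s_{k\ell}.
\]
We make two assumptions.
\begin{itemize}
\item[(H1)] The variables $X_{ii}$ and the pairs $(X_{ij},X_{ji})$, $i<j$, are independent. The entries are centred with variance one, and $\E X_{ij}X_{ji}=\rho_{k(i)k(j)}$ for $i\ne j$. For some $p>4$, we have $\sup_{n,i,j}\E|X_{ij}|^p<\infty$.
\item[(H2)] The vector $r$ is independent of $X$. For each $k$, there is a square-integrable random variable $\bar r_k$ such that $\dW(\mu^r_{n,k},\mathcal L(\bar r_k))\to0$ in probability.
\end{itemize}
Assumption (H1) is the correlated matrix model of \cite[Definition~1.1]{GHN2} on which \cite{CG} relies, except that \cite{GHN2} requires moments of all orders. The independence of $r$ and $X$ is implicit in \cite{CG} and explicit in \cite{GHN1}.

\subsection{Main result}

Throughout, $\xi\sim\mathcal N(0,1)$ is independent of all other variables.

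\begin{theorem}\label{thm:main}
Assume \textup{(H1)}, \textup{(H2)} and $s^2<1/4$. Then the system
\begin{equation}\label{eq:fp}
\left\{
\begin{aligned}
1&=\delta_k+\sum_{\ell=1}^K\alpha_\ell\,\rho_{k\ell}\,s_{k\ell}s_{\ell k}\,\frac{\PP(\sigma_\ell\xi+\bar r_\ell\ge0)}{\delta_\ell},\\
\sigma_k^2&=\sum_{\ell=1}^K\alpha_\ell\, s_{k\ell}^2\,\frac{\E(\sigma_\ell\xi+\bar r_\ell)_+^2}{\delta_\ell^2},
\end{aligned}
\right.\qquad k=1,\dots,K,
\end{equation}
has a solution $(\delta,\sigma)\in[\frac12,\frac32]^K\times[0,\infty)^K$. With probability tending to one, \eqref{eq:lcp} has exactly one solution. For any solution of \eqref{eq:fp} in this set, let $\mu_k=\mathcal L\big((\sigma_k\xi+\bar r_k)_+/\delta_k\big)$. Then
\[
\dW\big(\mu^{u^\star}_{n,k},\mu_k\big)\xrightarrow[n\to\infty]{\PP}0\quad\text{for every }k,
\qquad
\dW\Big(\mu_n^{u^\star},\sum_{k=1}^K\alpha_k\mu_k\Big)\xrightarrow[n\to\infty]{\PP}0 .
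\]
\end{theorem}

The hypothesis of \cite[Theorem~1]{CG} is that the maximal row sum $\|S\|_\infty$ is less than $1/8$. Since $s^2\le\|S\|_\infty$, Theorem~\ref{thm:main} contains that result.

\subsection{Example}

For $K=1$, the theorem gives a single truncated Gaussian whenever $s<1/2$. For Gaussian entries, this law was obtained in \cite{GHN1} under the condition $s\sqrt{2(1+\rho_{11})}<1$. The two ranges agree when $\rho_{11}=1$, and theirs is larger otherwise.

\subsection{The averaged cavity iteration}

Let $\E_i$ denote integration over the off-diagonal entries in row $i$ and column $i$ of $X$. Given a solution of \eqref{eq:fp}, put $f_j(z)=z_+/\delta_{k(j)}$ and $f(x)=(f_j(x_j))_{j\in[n]}$. We iterate the following map on random vectors:
\begin{equation}\label{eq:Phi}
\Phi(x)_i=r_i+\sum_{j\ne i}\Sigma_{ij}\,f_j(\E_ix_j).
\end{equation}
The coefficients $f_j(\E_ix_j)$ are independent of row $i$. Hence the terms of the sum are orthogonal, which makes $\Phi$ a contraction (Lemma~\ref{lem:contr}). They are also conditionally independent, which makes $\Phi(x)_i-r_i$ nearly Gaussian (Lemma~\ref{lem:gauss}). Finally, removing $\E_i$ from \eqref{eq:Phi} adds the reaction of the ecosystem to species $i$. This is the Onsager term, and its coefficient is $1-\delta_{k(i)}$ (Lemma~\ref{lem:ons}). With this coefficient, $f$ maps the iterates to approximate equilibria.

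\section{Applications}\label{sec:app}

Convergence in $\dW$ does not determine the proportion of surviving species, because $\mu_k$ has an atom at zero; see \cite[Remark~3.6]{GHN1}. Our proof gives this proportion as well, and shows that the parameters used to compute it are unambiguous.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:main}, suppose that $\PP(\bar r_\ell>0)>0$ for some $\ell$. Then:
\begin{itemize}
\item[(i)] the system \eqref{eq:fp} has exactly one solution in $[\frac12,\frac32]^K\times[0,\infty)^K$;
\item[(ii)] for every $k$, $\;n_k^{-1}\#\{i\in B_k:u_i^\star>0\}\to\PP(\sigma_k\xi+\bar r_k\ge0)$ in probability.
\end{itemize}
\end{corollary}

The limit in (ii) is the persistence $\gamma_k$ studied numerically in \cite[Section~3]{CG}.

\section{Discussion}\label{sec:disc}

The simplification has three sources. First, the contraction holds at every finite $n$, so the joint law of two iterates is never needed. Second, the dependence of an iterate on the matrix is measured by a single number, its total influence, so there are no trees or paths to count. Third, the estimates apply directly to non-Gaussian entries, to unbounded growth rates and to the function $z\mapsto z_+$. No polynomial approximation or separate universality argument is required.

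The argument also has limits. We use $2s<1$ for the stability of the equilibrium, for the contraction and for solving \eqref{eq:fp}, and we do not claim that this condition is optimal. The simulations of \cite{CG} suggest that the formula holds more widely. We also do not address the conjecture of \cite{CG} on arbitrary variance and correlation profiles.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Apart from textbook facts, we quote only a form of the central limit theorem and the usual bound on the norm of a Wigner matrix.
\begin{itemize}
\item[(F1)] \cite{Goldstein} If $Z_1,\dots,Z_m$ are independent and centred, $q=\sum_j\E Z_j^2>0$, and $\psi$ is $1$-Lipschitz, then
\[
\Big|\E\psi\Big(\sum_jZ_j\Big)-\E\psi(\sqrt q\,\xi)\Big|\le \frac1q\sum_j\E|Z_j|^3 .
\]
\item[(F2)] \cite{Vu} Fix $s>0$ and $0<\nu<1/2$. Let $H$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centred, of variance at most $s^2$, and bounded by $2n^\nu$ in absolute value. Then $\PP(\|H\|>(2s+\varepsilon)\sqrt n)\to0$ for every $\varepsilon>0$.
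\end{itemize}

We may assume that $r$ is deterministic. Indeed, every subsequence has a further subsequence along which the convergence in (H2) is almost sure. Along it, we condition on $r$ and conclude by dominated convergence.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the norm of $L^2(\PP)$. For a random vector $x\in\R^n$, we put $\|x\|_n^2=\E|x|^2/n$. Constants $C$ do not depend on $n$, on the species, or on the iteration number.

Let $\beta=\sum_\ell\alpha_\ell\E(\bar r_\ell)_+^2$. Jensen's inequality and the bound $(\sigma_\ell\xi+\bar r_\ell)_+\le|\sigma_\ell\xi+(\bar r_\ell)_+|$ give, for every $\sigma\in[0,\infty)^K$,
\begin{equation}\label{eq:beta}
\beta\le\sum_\ell\alpha_\ell\,\E(\sigma_\ell\xi+\bar r_\ell)_+^2\le\beta+\max_\ell\sigma_\ell^2 .
\end{equation}

\subsection{Asymptotics of the empirical measure}

Fix a solution of \eqref{eq:fp} in $[\frac12,\frac32]^K\times[0,\infty)^K$; one is constructed in Section~\ref{app:exist}. Put
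\[
Y_k=\sigma_k\xi+\bar r_k,\qquad\lambda_i=1-\delta_{k(i)}.
\]
Each $f_j$ is $2$-Lipschitz and vanishes at zero, and $|\lambda_i|\le1/2$.

\step{Step 1. Approximate equilibria.}

\begin{lemma}\label{lem:stab}
Let $c=\frac12-s>0$. With probability tending to one, \eqref{eq:lcp} has exactly one solution, and for all $u,e\in\R^n$,
\[
u=(r+\Sigma u+e)_+\quad\Longrightarrow\quad|u-u^\star|\le|e|/c .
\]
\end{lemma}

\begin{proof}
The entries of $H=\sqrt n\,(\Sigma+\Sigma^\top)/2$ have variance at most $s^2$ and bounded $p$-th moments. Choose $2/p<\nu<1/2$. With probability $1-O(n^{2-\nu p})$, truncating the entries at $n^\nu$ does not change $H$. Recentring then moves each entry by $O(n^{-\nu(p-1)})=O(n^{-3/2})$, and so moves the norm by $o(1)$. Since $2s<1-c$, (F2) shows that, with probability tending to one,
\[
x^\top\Sigma x\le(1-c)|x|^2\qquad\text{for all }x\in\R^n .
\]

Work on this event. For any $\eta>0$, the solutions of \eqref{eq:lcp} are the fixed points of $u\mapsto(u+\eta(r-(I_n-\Sigma)u))_+$. This map is a contraction for small $\eta$, because
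\[
\|I_n-\eta(I_n-\Sigma)\|^2\le1-2c\eta+\eta^2\|I_n-\Sigma\|^2 .
\]
So there is exactly one solution, and $\eta=1$ gives $u^\star=(r+\Sigma u^\star)_+$. Finally, $(z_+-z'_+)^2\le(z_+-z'_+)(z-z')$ for real $z,z'$, whence
\[
|u-u^\star|^2\le(u-u^\star)^\top\big(\Sigma(u-u^\star)+e\big)\le(1-c)|u-u^\star|^2+|u-u^\star|\,|e| .\qedhere
\]
\end{proof}

This settles the case $\beta=0$. There \eqref{eq:fp} and \eqref{eq:beta} give $\max_k\sigma_k^2\le4s^2\max_k\sigma_k^2$, so $\sigma=0$ and each $\mu_k$ is the point mass at zero. Lemma~\ref{lem:stab} with $u=0$ and $e=-r_+$ gives $|u^\star|\le|r_+|/c=o(\sqrt n)$, as required.

From now on, $\beta>0$. By \eqref{eq:fp} and \eqref{eq:beta}, every $\sigma_k$ is then positive, so every $Y_k$ has a density.

\step{Step 2. Projections and contraction.}
For $i\ne j$, let $\E_{ij}=\E_{ji}$ denote integration over the pair $(X_{ij},X_{ji})$ alone, so that $\E_i=\prod_{j\ne i}\E_{ij}$. Put
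\[
D_{ij}=1-\E_{ij},\qquad D_i=1-\E_i .
\]
By independence, all these operators are commuting orthogonal projections of $L^2(\PP)$. They act on vectors coordinatewise. The \emph{total influence} of a random vector $x$ is the following sum over ordered pairs:
\[
\I(x)=\sum_{a\ne b}\|D_{ab}x\|_n^2 .
\]

We use three inequalities. Commuting orthogonal projections $P_a$ satisfy $\langle P_aZ_a,P_bZ_b\rangle=\langle P_bZ_a,P_aZ_b\rangle$ for all $Z_a,Z_b\in L^2$. Summing over $a,b$ and applying Cauchy--Schwarz gives the main one:
\begin{equation}\label{eq:div}
\Big\|\sum_aP_aZ_a\Big\|_2^2\le\sum_{a,b}\|P_bZ_a\|_2^2 .
\end{equation}
Next, $D_i=1-\prod_{j\ne i}(1-D_{ij})\le\sum_{j\ne i}D_{ij}$ as quadratic forms, so
\begin{equation}\label{eq:es}
\sum_i\|D_ix\|_n^2\le\I(x).
\end{equation}
Finally, if $g$ is $L$-Lipschitz and $*$ stands for $i$ or $ij$, then
\begin{equation}\label{eq:lip}
\E_*\big[(D_*g(Z))^2\big]\le\E_*\big[(g(Z)-g(\E_*Z))^2\big]\le L^2\,\E_*\big[(D_*Z)^2\big].
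\end{equation}

We apply the map $\Phi$ of \eqref{eq:Phi} only to square-integrable functions of the off-diagonal entries of $X$.

\begin{lemma}\label{lem:contr}
We have $\|\Phi(x)-\Phi(x')\|_n\le2s\|x-x'\|_n$ and $\I(\Phi(x))\le2\|x\|_n^2+\I(x)$.
\end{lemma}

\begin{proof}
If $Z_j=\E_iZ_j$ for all $j$, the variables $\Sigma_{ij}Z_j$, $j\ne i$, are orthogonal. Thus
\begin{equation}\label{eq:iso}
\Big\|\sum_{j\ne i}\Sigma_{ij}Z_j\Big\|_2^2\le\frac{s^2}n\sum_j\|Z_j\|_2^2 .
\end{equation}
The choice $Z_j=f_j(\E_ix_j)-f_j(\E_ix_j')$ proves the first claim.

For the second, fix $i$ and let $y=\Phi(x)$. From \eqref{eq:Phi},
\begin{equation}\label{eq:Dy}
D_{ij}y_i=\Sigma_{ij}f_j(\E_ix_j).
\end{equation}
As $4s^2<1$, the pairs containing $i$ therefore contribute at most $2\|x\|_n^2$ to $\sum_{a\ne b}\|D_{ab}y_i\|_2^2$. If $i\notin\{a,b\}$, take $Z_j=D_{ab}f_j(\E_ix_j)$ in \eqref{eq:iso} and use \eqref{eq:lip} to get $\|D_{ab}y_i\|_2\le\|D_{ab}x\|_n$. Sum over the pairs and average over $i$.
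\end{proof}

\step{Step 3. The Gaussian law.}
Write $\langle\psi(x)\rangle_k=n_k^{-1}\sum_{i\in B_k}\psi(x_i)$, and let $J$ be an independent uniform element of $[n]$. We call a sequence of random vectors $x\in\R^n$ \emph{regular} if
\begin{itemize}
\item $\I(x)=O(1)$;
\item the variables $x_J^2$ are uniformly integrable as $n$ varies;
\item $\langle x_+^2\rangle_k\to\E(Y_k)_+^2$ in $L^1$ for every $k$.
\end{itemize}

\begin{lemma}\label{lem:gauss}
If $x$ is regular, then so is $y=\Phi(x)$. Moreover, $\langle\psi(y)\rangle_k\to\E\psi(Y_k)$ in $L^1$ for every $k$ and every function $\psi$ with finitely many discontinuities such that $\psi(z)/(1+z^2)$ is bounded.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:contr} gives $\I(y)=O(1)$. Fix $k$, and first let $\psi$ be $1$-Lipschitz. By \eqref{eq:div}, \eqref{eq:lip} and \eqref{eq:es},
\[
\Big\|\sum_{i\in B_k}D_i\psi(y_i)\Big\|_2^2\le\sum_{i,a}\|D_ay_i\|_2^2\le n\,\I(y)=o(n_k^2).
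\]
So we may replace each $\psi(y_i)$ by $\E_i\psi(y_i)$ in $\langle\psi(y)\rangle_k$.

Under $\E_i$, the variable $y_i-r_i$ is a sum of independent centred terms, of total variance $q_i=\sum_{j\ne i}v_{ij}f_j(\E_ix_j)^2$. Since the third moments of the $X_{ij}$ are bounded, (F1) gives, for $i\in B_k$,
\[
\big|\E_i\psi(y_i)-\E\psi(r_i+\sigma_k\xi)\big|\le C\varepsilon_i,
\qquad
\varepsilon_i:=\frac{\max_j|\E_ix_j|}{\sqrt n}+|\sqrt{q_i}-\sigma_k| .
\]
(This is trivially true when $q_i=0$.) The sum $q=\sum_{j=1}^nv_{ij}f_j(x_j)^2$ is the same for all $i\in B_k$, and the triangle inequality yields
\[
\varepsilon_i\le|\sqrt q-\sigma_k|+C\,\frac{\max_j|x_j|}{\sqrt n}+C\,\frac{|D_ix|}{\sqrt n}.
\]
The first term tends to zero in $L^2$, because $q\to\sigma_k^2$ in $L^1$ by regularity and the second equation of \eqref{eq:fp}. So does the second, because
\[
\frac1n\,\E\max_jx_j^2\le \frac{L^2}n+\E\big[x_J^2\mathbf 1_{\{|x_J|>L\}}\big]\qquad\text{for every }L>0 .
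\]
For the third, $\sum_i\E|D_ix|^2/n\le\I(x)=O(1)$ by \eqref{eq:es}. Hence
\begin{equation}\label{eq:eps}
\frac1{n_k}\sum_{i\in B_k}\E\varepsilon_i^2\longrightarrow0 .
\end{equation}
By (H2), $n_k^{-1}\sum_{i\in B_k}\E\psi(r_i+\sigma_k\xi)\to\E\psi(Y_k)$. This proves the claim for Lipschitz $\psi$.

In particular, $\mu_{n,k}^y$ converges weakly in probability to the law of $Y_k$, which has a density. This covers all bounded $\psi$ with finitely many discontinuities. Next, $\E y_i^2=r_i^2+\E q_i$, so \eqref{eq:eps} gives $\E\langle y^2\rangle_k\to\E Y_k^2$. Thus $y_J$ converges in law together with its second moment, and $y_J^2$ is uniformly integrable. Truncation now gives the claim for general $\psi$. The choice $\psi(z)=z_+^2$ completes the proof that $y$ is regular.
\end{proof}

\step{Step 4. The Onsager term.}

\begin{lemma}\label{lem:ons}
If $x$ is regular and $y=\Phi(x)$, then
\[
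\big\|r+\Sigma f(y)-\Phi(y)-\lambda\odot f(x)\big\|_n\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
The diagonal of $\Sigma$ is independent of $y$, so its contribution has norm $O(n^{-1/2})$. Without it, coordinate $i$ of $r+\Sigma f(y)-\Phi(y)$ equals
\[
\sum_{j\ne i}F_{ij}=\sum_{j\ne i}D_{ij}F_{ij}+\sum_{j\ne i}\E_{ij}F_{ij},
\qquad F_{ij}:=\Sigma_{ij}\big(f_j(y_j)-f_j(\E_iy_j)\big).
\]
We show that the first sum on the right is negligible and that the second is close to $\lambda_if_i(x_i)$. Both parts use \eqref{eq:Dy} in the form
\begin{equation}\label{eq:affine}
y_j=\E_{ij}y_j+\Sigma_{ji}f_i(\E_jx_i).
\end{equation}

\emph{The first sum.} Suppose that $Z=Z_0+\Sigma_{ji}Z_1$, where $Z_0$ and $Z_1$ do not depend on $(X_{ij},X_{ji})$. Since the fourth moments are bounded,
\[
\|\Sigma_{ij}Z\|_2^2\le\frac Cn\big(\|Z_0\|_2^2+v_{ji}\|Z_1\|_2^2\big)=\frac Cn\|Z\|_2^2 .
\]
By \eqref{eq:affine}, this applies to $D_iy_j$, and to $D_{ia}y_j$ for $a\notin\{i,j\}$. Using \eqref{eq:lip} in the second line, we obtain
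\begin{align*}
\|D_{ij}F_{ij}\|_2^2&\le\|F_{ij}\|_2^2\le4\|\Sigma_{ij}D_iy_j\|_2^2\le\frac Cn\|D_iy_j\|_2^2,\\
\|D_{ia}F_{ij}\|_2^2&=\|\Sigma_{ij}D_{ia}f_j(y_j)\|_2^2\le4\|\Sigma_{ij}D_{ia}y_j\|_2^2\le\frac Cn\|D_{ia}y_j\|_2^2 .
\end{align*}
Apply \eqref{eq:div} to the projections $(D_{ij})_{j\ne i}$, average over $i$, and use \eqref{eq:es}:
\[
\frac1n\sum_i\Big\|\sum_{j\ne i}D_{ij}F_{ij}\Big\|_2^2
\le\frac Cn\sum_i\Big(\|D_iy\|_n^2+\sum_{a\ne i}\|D_{ia}y\|_n^2\Big)\le\frac{2C\,\I(y)}n\longrightarrow0 .
\]

\emph{The second sum.} Let $f_j'=\mathbf 1_{[0,\infty)}/\delta_{k(j)}$, and define
\[
\chi_{ij}=\int_0^1f_j'(\E_{ij}y_j+\tau D_{ij}y_j)\,d\tau\in[0,2],\qquad
\theta_{ij}=\E_{ij}[\Sigma_{ij}\Sigma_{ji}\chi_{ij}],\qquad
\theta_i=\sum_{j\ne i}\theta_{ij}.
\]
Then $|\theta_{ij}|\le2s^2/n\le1/(2n)$. Since $\E_{ij}\Sigma_{ij}=0$, identity \eqref{eq:affine} gives
\[
\E_{ij}F_{ij}=\E_{ij}\big[\Sigma_{ij}\big(f_j(y_j)-f_j(\E_{ij}y_j)\big)\big]=\theta_{ij}\,f_i(\E_jx_i).
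\]
Consequently, by Cauchy--Schwarz and \eqref{eq:es},
\[
\frac1n\sum_i\Big\|\sum_{j\ne i}\E_{ij}F_{ij}-\theta_if_i(x_i)\Big\|_2^2
\le\frac1n\sum_i\Big\|\frac1n\sum_j|D_jx_i|\Big\|_2^2\le\frac{\I(x)}n\longrightarrow0 .
\]
It remains to replace $\theta_i$ by $\lambda_i$. As $|\theta_i-\lambda_i|\le1$ and $x_J^2$ is uniformly integrable, it suffices to prove that
\begin{equation}\label{eq:theta}
\frac1n\sum_i\E|\theta_i-\lambda_i|\longrightarrow0 .
\end{equation}

With $w_{ij}=\E\Sigma_{ij}\Sigma_{ji}$, write
\[
\theta_{ij}-w_{ij}f_j'(y_j)=\E_{ij}\big[\Sigma_{ij}\Sigma_{ji}\big(\chi_{ij}-f_j'(\E_{ij}y_j)\big)\big]+w_{ij}\big(f_j'(\E_{ij}y_j)-f_j'(y_j)\big).
\]
Outside the event $A_{ij}=\{|y_j|\le|D_{ij}y_j|\}$, the segment from $\E_{ij}y_j$ to $y_j$ avoids zero, so $\chi_{ij}=f_j'(\E_{ij}y_j)=f_j'(y_j)$. By Cauchy--Schwarz,
\[
\E|\theta_{ij}-w_{ij}f_j'(y_j)|\le\frac Cn\,\PP(A_{ij})^{1/2}.
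\]
For every $\varepsilon>0$, Chebyshev's inequality and Lemma~\ref{lem:gauss} give
\[
\frac1{n^2}\sum_{i\ne j}\PP(A_{ij})\le\PP(|y_J|\le\varepsilon)+\frac{\I(y)}{n\varepsilon^2}\longrightarrow\sum_k\alpha_k\PP(|Y_k|\le\varepsilon).
\]
The $Y_k$ have densities, so the left side tends to zero. We may therefore replace $\theta_i$ in \eqref{eq:theta} by $\sum_{j\ne i}w_{ij}f_j'(y_j)$. Uniformly in $i\in B_k$, this sum equals
\[
\sum_\ell\frac{n_\ell}n\,\rho_{k\ell}\,s_{k\ell}s_{\ell k}\,\frac{\langle\mathbf 1_{[0,\infty)}(y)\rangle_\ell}{\delta_\ell}+O(1/n).
\]
By Lemma~\ref{lem:gauss} and the first equation of \eqref{eq:fp}, it converges in $L^1$ to $1-\delta_k=\lambda_i$. This proves \eqref{eq:theta}.
\end{proof}

\step{Step 5. Conclusion.}
The deterministic vector $y^0$ with $y^0_i=(\E(Y_{k(i)})_+^2)^{1/2}$ is regular. Define $y^{t+1}=\Phi(y^t)$ and $u^t=f(y^t)$. By Lemma~\ref{lem:gauss}, every $y^t$ is regular. Convergence in $\dW$ amounts to weak convergence together with convergence of second moments, so the same lemma gives, for each fixed $t\ge1$,
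\begin{equation}\label{eq:ut}
\dW\big(\mu^{u^t}_{n,k},\mu_k\big)\xrightarrow[n\to\infty]{\PP}0 .
\end{equation}
Considering the two possible signs of $y_i^t$ shows that $u^t=(y^t+\lambda\odot u^t)_+$. In other words,
\[
u^t=(r+\Sigma u^t+e^t)_+,\qquad e^t:=y^t+\lambda\odot u^t-r-\Sigma u^t .
\]
Lemma~\ref{lem:ons} with $x=y^{t-1}$ gives
\[
\big\|e^t-(y^t-y^{t+1})-\lambda\odot(u^t-u^{t-1})\big\|_n\xrightarrow[n\to\infty]{}0 ,
\]
while Lemma~\ref{lem:contr} gives $\|y^{t+1}-y^t\|_n\le(2s)^t\|y^1-y^0\|_n\le C(2s)^t$. Therefore
\begin{equation}\label{eq:res}
\limsup_{n\to\infty}\|e^t\|_n\le C(2s)^{t-1}.
\end{equation}
On the event of Lemma~\ref{lem:stab}, we have
\[
\dW\big(\mu_{n,k}^{u^\star},\mu_{n,k}^{u^t}\big)\le\frac{|u^\star-u^t|}{\sqrt{n_k}}\le\frac{|e^t|}{c\sqrt{n_k}} .
\]
Together with \eqref{eq:ut}, \eqref{eq:res} and Markov's inequality, this yields
\[
\limsup_{n\to\infty}\PP\big(\dW(\mu_{n,k}^{u^\star},\mu_k)>\varepsilon\big)\le C\varepsilon^{-2}(2s)^{2t-2}
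\]
for all $\varepsilon>0$ and $t\ge1$. Letting $t\to\infty$ proves convergence on each block. Convergence of $\mu_n^{u^\star}=\sum_k(n_k/n)\mu_{n,k}^{u^\star}$ follows.

\subsection{Existence of a solution to the fixed point equations}\label{app:exist}

Let $\kappa=4s^2<1$, $m=\frac49\beta\min_{k,\ell}s_{k\ell}^2$ and $M=\kappa\beta/(1-\kappa)$. After isolating $\delta_k$ in its first line, \eqref{eq:fp} is the fixed-point equation of a map $(\delta,\sigma^2)\mapsto(\hat\delta,\hat\sigma^2)$. On the box $[\frac12,\frac32]^K\times[m,M]^K$, the bounds $\frac23\le1/\delta_\ell\le2$ and \eqref{eq:beta} give
\[
|\hat\delta_k-1|\le2s^2<\tfrac12,\qquad m\le\hat\sigma_k^2\le\kappa(\beta+M)=M .
\]
So the box is invariant. The map is continuous on it: if $\beta>0$, the $\sigma_\ell$ stay away from zero, and if $\beta=0$, they are identically zero. Brouwer's theorem provides a fixed point. This completes the proof of Theorem~\ref{thm:main}. \qed

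\section{Proof of Corollary~\ref{cor}}\label{app:cor}

The hypothesis says that $\beta>0$, so all $\sigma_k$ are positive.

(i) By Theorem~\ref{thm:main}, $\mu_k$ is the limit of $\mu_{n,k}^{u^\star}$, whichever solution is chosen. Its second moment $m_k=\E(\sigma_k\xi+\bar r_k)_+^2/\delta_k^2>0$ is therefore the same for all solutions. The second equation of \eqref{eq:fp} reads $\sigma_k^2=\sum_\ell\alpha_\ell s_{k\ell}^2m_\ell$, which determines $\sigma$. The formula for $m_k$ then determines $\delta_k$.

(ii) We may again take $r$ deterministic. Apply (F2), with the truncation used in Lemma~\ref{lem:stab}, to $\left(\begin{smallmatrix}0&U\\U^\top&0\end{smallmatrix}\right)$, where $U$ is the upper or the strictly lower triangular part of $\sqrt n\,\Sigma$. This shows that $\|\Sigma\|\le C$ with probability tending to one. Put
\[
z^\star=r+\Sigma u^\star,\qquad z^t=y^t+\lambda\odot u^t=r+\Sigma u^t+e^t .
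\]
By Lemma~\ref{lem:stab}, $|z^\star-z^t|\le C|e^t|$ with probability tending to one. For $i\in B_k$ we have $z_i^t=g_k(y_i^t)$, where $g_k(z)=z$ for $z\le0$ and $g_k(z)=z/\delta_k$ for $z>0$. Exactly as in Step~5, Lemma~\ref{lem:gauss} and \eqref{eq:res} show that $\mu_{n,k}^{z^\star}$ converges in probability to the law of $g_k(Y_k)$. This law has no atom at zero and gives mass $\PP(Y_k\ge0)$ to $(0,\infty)$. Since $u^\star=(z^\star)_+$, the claim follows. \qed

\end{document}
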